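# A PENALTY PROOF OF STRONG CONVERGENCE FOR SELF-ADAPTIVE CONVEX BILEVEL ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Duan proved that a self-adaptive split proximal algorithm and its inertial version converge strongly to the minimizer of a strongly convex function with Lipschitz gradient over a nonempty set $\operatorname{argmin} g\cap A^{-1}(\operatorname{argmin} f)$ in Hilbert space. The averaging parameters vanish and are not summable, and the inertial displacements are of smaller order than these parameters. We give a short proof of both theorems, for every infinite sequence obeying their step-size rule. A penalty inequality reduces the analysis to one linear recursion, so no boundedness step, subsequence lemma or demiclosedness argument is needed. The proof also removes the upper bound on the outer step-size.

**Keywords.** Convex bilevel optimization; Inertial algorithm; Penalty function; Self-adaptive step-size; Strong convergence.

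## 1. INTRODUCTION

When a convex problem has many solutions, bilevel optimization selects one of them by a second criterion. Let $H_1,H_2$ be real Hilbert spaces. The outer problem considered here is
$$\min_{x\in\Omega}\ \omega(x),\tag{1.1}$$
where $\omega$ is strongly convex with Lipschitz gradient, and $\Omega$ is the solution set of the inner problem
$$\min_{x\in H_1}\ g(x)+f(Ax).\tag{1.2}$$
The functions $f,g$ are proper, convex and lower semicontinuous, and $A:H_1\to H_2$ is bounded and linear. We assume that $\operatorname{argmin} g\cap A^{-1}(\operatorname{argmin} f)$ is nonempty, in which case it equals $\Omega$.

In 2017, Sabach and Shtern [13] applied the viscosity iteration [10] to bilevel problems, in the form
$$x_{n+1}=\beta_n\big(x_n-\gamma\nabla\omega(x_n)\big)+(1-\beta_n)Tx_n,$$
where $T$ is a proximal gradient mapping for the inner problem. Shehu, Vuong and Zemkoho [15] later added an inertial term.

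For (1.2), Moudafi and Thakur [11] introduced in 2014 a step-size that does not involve $\|A\|$. Shehu, Cai and Iyiola [14] gave a self-adaptive viscosity method for the same problem. In 2023, Zhao and Duan [17] combined the schemes of [11, 13, 15] and proved strong convergence to the solution of (1.1), both without and with inertia [17, Theorems 3.2 and 3.3].

The difficulty in such theorems is that the distance to the solution need not decrease. The usual proof first bounds the iterates. It then passes to subsequences along which a residual vanishes, locates their weak cluster points, and returns to the whole sequence by a lemma such as that of Maingé [9] or He and Yang [8]. This is the route taken in [17]. General theorems for sequences of quasinonexpansive mappings are available, for example from Aoyama and Kohsaka [1], but quoting one moves the convergence argument into the reference. The recent analysis of Halpern's iteration in $\mathbb R^n$ by Barros et al. [3] starts from a decrease inequality similar to (3.3) below, and also concludes by a subsequence lemma [3, Lemma 3.1].

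We replace this route by two inequalities for one convex residual $R$. The inner step lowers the squared distance to the solution by at least $cR$. The function $\omega$ can fall below its optimal value on $\Omega$ by at most $\eta+kR$, where $\eta>0$ is arbitrary and $k$ depends on $\eta$. The second effect enters with weight $O(\beta_n)$, so the first eventually absorbs its $R$-term, and a linear recursion remains. The proof uses neither the proximal identity nor the contractivity of $I-\gamma\nabla\omega$. It works for every $\gamma>0$, and the inertial theorem takes only a few more lines.

The ingredients are classical. The first inequality is a variant of the basic proximal gradient estimate; compare [5]. The second expresses convergence of the optimal values in the exterior penalty method. The penalty view of bilevel iterations appears in Cabot [6] and Solodov [16]. Attouch and Czarnecki [2] and Peypouquet [12] absorb the outer term into a penalty under an additional integrability or summability condition. Ferreira, Leuştean and Pinto [7] replace weakly convergent subsequences by a covering argument in the analysis of Halpern-type methods. Our contribution is to combine these ideas into a direct proof of the theorems of [17].

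## 2. PRELIMINARIES

Let $H$ be a real Hilbert space, and let $\Gamma_0(H)$ be the class of proper, convex, lower semicontinuous functions on $H$.

**Definition 2.1.** For $\phi\in\Gamma_0(H)$ and $u\in H$, the point $\operatorname{prox}_\phi u$ is the unique minimizer of $\phi+\frac12\|\cdot-u\|^2$.

**Definition 2.2.** A differentiable function $\omega:H\to\mathbb R$ is strongly convex with parameter $\varpi>0$ if
$$\langle\nabla\omega(y),p-y\rangle\le\omega(p)-\omega(y)-\frac{\varpi}{2}\|y-p\|^2,\qquad\forall\,y,p\in H.\tag{2.1}$$

By (2.1), such a function is bounded below and has bounded sublevel sets. We quote only the following textbook facts.

**Lemma 2.3.** (see [4])

(i) *If $\phi\in\Gamma_0(H)$ and $v=\operatorname{prox}_\phi u$, then $\phi(v)\le\phi(p)+\langle u-v,v-p\rangle$ for all $p\in H$.*

(ii) *A differentiable strongly convex function $\omega$ has exactly one minimizer $x^*$ on a nonempty closed convex set $C$. It is the only point of $C$ such that $\langle\nabla\omega(x^*),x-x^*\rangle\ge0$ for all $x\in C$.*

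(iii) *Bounded closed convex subsets of $H$ are weakly compact. Hence a decreasing sequence of nonempty such sets has a common point.*

**Lemma 2.4.** *Let $d_n,b\in\mathbb R$ and $\sum_n t_n=\infty$. Suppose that $t_n\in[0,1]$ and $d_{n+1}\le(1-t_n)d_n+t_nb$ for all $n\ge N$. Then $\limsup_n d_n\le b$.*

*Proof.* By induction, $d_{n+1}-b\le(d_N-b)\prod_{j=N}^n(1-t_j)$, and the product tends to $0$. □

## 3. MAIN RESULTS

We work under the hypotheses of [17].

**Assumption 3.1.**

(a) $g\in\Gamma_0(H_1)$, $f\in\Gamma_0(H_2)$, and $A:H_1\to H_2$ is linear and bounded.

(b) $\Omega=\operatorname{argmin} g\cap A^{-1}(\operatorname{argmin} f)$ is nonempty.

(c) $\omega:H_1\to\mathbb R$ is strongly convex with parameter $\varpi>0$ and has an $L_\omega$-Lipschitz gradient.

The set $\Omega$ is closed and convex. By Lemma 2.3 (ii), problem (1.1) has a unique solution $x^*$. This point solves (1.2), and it is the unique solution in $\Omega$ of
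$$\langle\nabla\omega(x^*),x-x^*\rangle\ge0,\qquad\forall\,x\in\Omega.\tag{3.1}$$

Fix $\lambda,\gamma,\delta>0$. For $y\in H_1$ and $\mu>0$, put
$$r(y)=Ay-\operatorname{prox}_{\lambda f}Ay,\qquad T_\mu y=\operatorname{prox}_{\lambda\mu g}\big(y-\mu A^*r(y)\big),\qquad S_\gamma y=y-\gamma\nabla\omega(y),$$
and
$$h=\tfrac12\|r(y)\|^2,\qquad l=\tfrac12\|y-\operatorname{prox}_{\lambda\mu g}y\|^2,\qquad\theta^2=\|A^*r(y)\|^2+2l.$$
We call $\mu$ *admissible at $y$* if $\theta\ne0$ and
$$\mu=\tau\,\frac{h+l}{\theta^2}\quad\text{for some }\tau\text{ with}\quad\delta\le\tau\le\frac{4h}{h+l}-\delta.$$
This is the step-size rule of [17], where $A^*r(y)$ and $y-\operatorname{prox}_{\lambda\mu g}y$ are written $\nabla h(y)$ and $\nabla l_\mu(y)$. The rule forces $\delta\le2$, which we assume from now on.

**Algorithm 1** ([17])

**Step 0.** Choose $x_1\in H_1$ and $\{\beta_n\}\subset(0,1)$.

**Step 1.** For $n=1,2,\dots$, take $\mu_n$ admissible at $x_n$ and set
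$$x_{n+1}=\beta_nS_\gamma x_n+(1-\beta_n)T_{\mu_n}x_n.$$

Convergence concerns infinite sequences, so we omit the stopping test of [17], which only truncates them. Remark 3.5 treats points at which no step-size is admissible.

**Lemma 3.2.** *Put $\mu_0=\delta/(2\|A\|^2+2)$ and $q=\sqrt{1-\delta/4}<1$. If $\mu$ is admissible at $y$, then*
$$\mu\ge\mu_0\qquad\text{and}\qquad\mu\|A^*r(y)\|^2\le2q^2\|r(y)\|^2.\tag{3.2}$$

*Proof.* As in [17], the first bound follows from $\tau\ge\delta$ and $\theta^2\le(2\|A\|^2+2)(h+l)$. For the second,
$$\mu\|A^*r(y)\|^2\le\mu\theta^2=\tau(h+l)\le(4-\delta)h=2q^2\|r(y)\|^2.\qquad\square$$

The next result is [17, Theorem 3.2] without the restriction $\gamma\le2/(L_\omega+\varpi)$.

**Theorem 3.3.** *Let Assumption 3.1 hold and let $\lambda,\gamma>0$. Suppose that $\beta_n\to0$ and $\sum_n\beta_n=\infty$. Then every infinite sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to $x^*$, which solves (1.2) and is the unique solution of (3.1).*

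*Proof.* Adding constants to $f$ and $g$ changes neither $\Omega$ nor the algorithm, so assume that $\min f=\min g=0$. On $H_1\times H_1\times H_2$ define
$$R(y,s,w)=g(s)+f(w)+\|y-s\|^2+\|Ay-w\|^2.$$
This function is nonnegative, convex and lower semicontinuous, and $R(y,s,w)=0$ implies $y\in\Omega$.

**Step 1.** *There is $c>0$ such that, whenever $y$ and $\mu$ satisfy (3.2), the points $s=T_\mu y$ and $w=\operatorname{prox}_{\lambda f}Ay$ satisfy*
$$\|s-x^*\|^2\le\|y-x^*\|^2-cR(y,s,w).\tag{3.3}$$

Write $r=Ay-w$. Since $g(x^*)=f(Ax^*)=0$, Lemma 2.3 (i) gives
$$\lambda\mu g(s)\le\langle y-s-\mu A^*r,\,s-x^*\rangle,\qquad\lambda\mu f(w)\le\mu\langle r,\,w-Ax^*\rangle.$$
Add these inequalities and use $w-As=A(y-s)-r$ to obtain
$$\begin{aligned}2\lambda\mu\big(g(s)+f(w)\big)&\le2\langle y-s,s-x^*\rangle+2\mu\langle r,w-As\rangle\\&=\|y-x^*\|^2-\|s-x^*\|^2-\|y-s\|^2-2\mu\|r\|^2+2\mu\langle A^*r,y-s\rangle.\end{aligned}$$
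By (3.2), the last term is at most
$$2q\sqrt{2\mu}\,\|r\|\,\|y-s\|\le q\big(\|y-s\|^2+2\mu\|r\|^2\big).$$
Since $\mu\ge\mu_0$, (3.3) holds with $c=\min\{2\lambda\mu_0,\ 1-q,\ 2(1-q)\mu_0\}$.

**Step 2.** *For every $\eta>0$ there is $k>0$ such that*
$$\omega(x^*)-\omega(y)\le\eta+kR(y,s,w),\qquad\forall\,(y,s,w)\in H_1\times H_1\times H_2.\tag{3.4}$$

The sets
$$C_k=\{(y,s,w):\ \omega(y)+kR(y,s,w)\le\omega(x^*)-\eta\},\qquad k=1,2,\dots,$$
are closed, convex and decreasing. They are bounded: on $C_k$, the inequality $\omega(y)\le\omega(x^*)$ bounds $y$, and $R\le\omega(x^*)-\inf_{H_1}\omega$ bounds $y-s$ and $Ay-w$. A point common to all of them would have $R=0$, hence $y\in\Omega$, and also $\omega(y)<\omega(x^*)$. This is impossible. By Lemma 2.3 (iii), some $C_k$ is empty, which gives (3.4).

**Step 3.** *Put $a_n=\gamma\beta_n$. For every $\eta>0$ there is $N$ such that, for all $n\ge N$ and all $y,\mu$ satisfying (3.2), the point $y^+=\beta_nS_\gamma y+(1-\beta_n)T_\mu y$ satisfies*
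$$\|y^+-x^*\|^2\le\Big(1-\frac{\varpi a_n}{2}\Big)\|y-x^*\|^2+3\eta a_n.\tag{3.5}$$

Take $s,w$ as in Step 1 and $k$ as in Step 2. Write $R=R(y,s,w)$, $\xi=\nabla\omega(y)$ and $m=\beta_ny+(1-\beta_n)s$. Then $y^+=m-a_n\xi$, so
$$\|y^+-x^*\|^2=\|m-x^*\|^2+2a_n\langle\xi,x^*-y\rangle+2a_n\langle\xi,y-m\rangle+a_n^2\|\xi\|^2.$$
Once $\beta_n\le\frac12$, the first three terms satisfy
$$\begin{aligned}\|m-x^*\|^2&\le\|y-x^*\|^2-\tfrac c2R&&\text{by convexity and (3.3)},\\2a_n\langle\xi,x^*-y\rangle&\le2\eta a_n+2ka_nR-\varpi a_n\|y-x^*\|^2&&\text{by (2.1) and (3.4)},\\2a_n\langle\xi,y-m\rangle&\le\tfrac c4R+\tfrac4c\,a_n^2\|\xi\|^2&&\text{since }\|y-m\|^2\le R.\end{aligned}$$
Once also $2ka_n\le c/4$, the total coefficient of $R$ is nonpositive. Therefore
$$\|y^+-x^*\|^2\le(1-\varpi a_n)\|y-x^*\|^2+2\eta a_n+\big(1+\tfrac4c\big)a_n^2\|\xi\|^2.$$
Since $\nabla\omega$ is Lipschitz, $(1+\frac4c)\|\xi\|^2\le M(1+\|y-x^*\|^2)$ for a constant $M$ independent of $y$. Thus (3.5) holds as soon as, in addition, $Ma_n\le\min\{\eta,\varpi/2\}$. The three conditions on $n$ do not involve $y$ or $\mu$, and they hold for all large $n$. This proves the claim.

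Now take $y=x_n$ in (3.5). Lemma 2.4 gives $\limsup_n\|x_n-x^*\|^2\le6\eta/\varpi$. Since $\eta>0$ is arbitrary, $x_n\to x^*$. □

Because (3.5) is uniform in $y$, it also applies at extrapolated points.

**Algorithm 2** ([17])

**Step 0.** Choose $x_0,x_1\in H_1$, $\beta\ge3$, $\{\beta_n\}\subset(0,1)$ and $\{\varepsilon_n\}\subset[0,\infty)$.

**Step 1.** For $n=1,2,\dots$, choose $\Delta_n$ with
$$|\Delta_n|\le\frac{n-1}{n+\beta-1},\qquad|\Delta_n|\,\|x_n-x_{n-1}\|\le\varepsilon_n.$$
Put $y_n=x_n+\Delta_n(x_n-x_{n-1})$, take $\mu_n$ admissible at $y_n$, and set
$$x_{n+1}=\beta_nS_\gamma y_n+(1-\beta_n)T_{\mu_n}y_n.$$

The following is [17, Theorem 3.3], again for every $\gamma>0$.

**Theorem 3.4.** *Under the hypotheses of Theorem 3.3, suppose also that $\varepsilon_n/\beta_n\to0$. Then every infinite sequence $\{x_n\}$ generated by Algorithm 2 converges strongly to $x^*$.*

*Proof.* Let $d_n=\|x_n-x^*\|^2$ and fix $\eta>0$. Since $2\sqrt{d_n}\le1+d_n$,
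$$\|y_n-x^*\|^2\le\big(\sqrt{d_n}+\varepsilon_n\big)^2\le(1+\varepsilon_n)d_n+\varepsilon_n+\varepsilon_n^2.$$
Insert this in (3.5) with $y=y_n$. As $\varepsilon_n=o(a_n)$, for all large $n$ we get
$$d_{n+1}\le\Big(1-\frac{\varpi a_n}{4}\Big)d_n+4\eta a_n.$$
Lemma 2.4 gives $\limsup_nd_n\le16\eta/\varpi$, and $\eta$ is arbitrary. □

**Remark 3.5.** The rule of [17] is implicit, since $l$ depends on $\mu$. It may also have no solution, for example when $h=0<l$. The theorems of [17], like those above, concern sequences for which the rule is met. Our proofs use the rule only through (3.2), and (3.2) is always satisfied by
$$\mu=\frac{\|r(y)\|^2}{\|A^*r(y)\|^2}\quad\text{if }A^*r(y)\ne0,\qquad\mu=1\quad\text{otherwise}.$$
Indeed, $\delta\le2$ gives $\mu_0\le1/(\|A\|^2+1)$ and $2q^2\ge1$. Both theorems therefore remain true if this explicit step-size is used at any or all indices, and with it the iteration can always be continued.

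## 4. NUMERICAL ILLUSTRATION

The following example, computed in closed form, shows why Step 2 needs the tolerance $\eta$.

**Example 4.1.** Let $H_1=\mathbb R^2$, $H_2=\mathbb R$, $A(u,v)=u$, $g=0$ and $\omega=\frac12\|\cdot\|^2$. Let $f$ be the indicator function of $\{1\}$. Then $\Omega=\{1\}\times\mathbb R$ and $x^*=(1,0)$.

Take $\lambda=\gamma=\delta=1$, $\tau=2$, $\beta_n=1/(n+1)$ and $x_1=(0,1)$. Algorithm 1 gives
$$\mu_n=1,\qquad x_n=\Big(1-\frac1n,\ \frac1n\Big),\qquad T_1x_n=\Big(1,\ \frac1n\Big).$$
Hence
$$\omega(x^*)-\omega(x_n)=\frac{n-1}{n^2},\qquad R(x_n,T_1x_n,1)=\frac2{n^2}.$$
The ratio of these quantities is unbounded, so no $k$ satisfies (3.4) with $\eta=0$, even along the iterates. For $\eta>0$ one may take $k=1/(4\eta)$, since for $y=(u,v)$ and all $s,w$,
$$\omega(x^*)-\omega(y)\le1-u\le\eta+\frac{(1-u)^2}{4\eta}\le\eta+\frac{R(y,s,w)}{4\eta}.$$
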